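# Speed-Induced Coordinate Starvation in Asynchronous Federated Learning with Top-$k$ Sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (AFL) over a mobile network, faster devices meet the server more often but for less time, so their upload throughput hardly changes. This paper asks why speed should then slow training down. We show that under top-$k$ sparsification with error memory, short contacts are filled by the noisiest coordinates while the others starve. We obtain an exact formula for the worst-case backlog of unsent gradient noise, for every noise profile and every distribution of the sparsification degree. We then prove a convergence bound in which the dimension multiplies only the noise variance outside the $k$ noisiest coordinates, where earlier bounds use the total variance. A lower bound matches it up to logarithmic factors for large, noisy models trained on many devices. If the variances decay as $i^{-\beta}$ in dimension $s$, the training time is U-shaped in speed for $\beta>1$, and is smallest when a contact carries about $s^{1/\beta}$ coordinates. For $\beta<1$, the high-speed penalty is at most polylogarithmic. Changing the selection rule removes the penalty.

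## I. Introduction

Vehicles and drones can act as mobile edge servers (MESs) for federated learning. Their links to the devices are intermittent. Each device therefore trains on its own between contacts, uploads the largest entries of its accumulated gradient during a contact, and stores the rest in an error memory.

Yan et al. [1] studied this system and observed that training first improves and then degrades as the speed grows. They attribute the improvement to lower staleness and the degradation to shorter contacts. However, contact and inter-contact times both scale inversely with speed. Doubling the speed halves each upload and doubles the number of uploads, and the error memory discards nothing. *Why should the same throughput, delivered in smaller and fresher pieces, be worse?*

Existing bounds do not answer this. In the bound of [1], the factor that grows with speed is at most 4 as long as an average contact carries one coordinate. Bounds based on a contraction factor [2]–[5] depend on the throughput and the delay, and neither worsens appreciably with speed.

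We show that the answer depends on how the gradient noise is spread over the coordinates. Let $s$ be the dimension, $k$ the mean number of coordinates per contact, and $\rho$ the mean number per round. Let $\sigma^2$ be the total noise variance and $T(k)$ the part outside the $k$ noisiest coordinates. Our contributions are as follows.

- We determine the worst-case noise backlog of top-$k$ exactly, as a minimum over partitions of the coordinates.
- We bound the training time in terms of
$$\Psi=\frac{k\sigma^2+s\,T(k)}{\rho}.\tag{1}$$
The first term falls with speed and the second rises. Contraction arguments give $s\sigma^2$ in place of $sT(k)$. A lower bound, valid for every constant learning rate, shows that both terms are necessary up to logarithms.
- We show that uniform random selection avoids the second term. We also give two magnitude-based rules whose noise backlog is within a constant factor of the best possible.

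Section II discusses earlier work and Section III gives the model. Section IV analyzes top-$k$, Section V treats other selection rules, and Section VI concludes. Proofs are in the appendices.

## II. Related Work

### A. FL over Mobile Networks

We take the training process and the speed scaling from [1]. We do not use its sparsification bound [1, Lemma 3]. That bound gives a residual fraction of at most $1/(k+1)$, whereas a vector with equal entries retains a fraction of at least $1-k/s$. Ref. [6] studies vehicular FL with power-law gradients, but without an error memory.

### B. Error Feedback

Refs. [2]–[5] analyze error feedback through a virtual model, a technique we also use. For $N$ devices, identical data and contraction factor $k/s$, Ref. [5] reaches gradient norm $\varepsilon$ in
$$O\left(L\Delta\left[\frac{\sigma^2}{N\varepsilon^4}+\frac{\sigma\sqrt{s/k}}{\varepsilon^3}+\frac{s}{k\varepsilon^2}\right]\right)$$
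rounds, where $L$ is the smoothness constant and $\Delta$ the initial gap. This is the closest earlier bound. It also shows that a shared linear compressor removes the middle term.

The tight analyses and lower bounds of [7], [8] concern whole classes of compressors. Refs. [9], [10] explain benefits of top-$k$ through the distribution of gradient entries and through rare features. To our knowledge, no earlier work identifies the dependence on $T(k)$.

### C. Coordinate Selection

Ref. [11] argues that minimizing the error of each upload need not minimize the total error. Starvation under a greedy rule is also known in broadcast scheduling [12]. Section V builds on magnitude-based sampling [13] and on the sampling limit for a Wiener process [14].

## III. System Model

### A. System Overview

One MES and $N$ devices minimize $F=\frac1N\sum_nF_n$ over $\mathbb R^s$. Training takes $R$ rounds, each of duration $\delta$.

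### B. Mobility Model

At speed $v$, the mean contact and inter-contact times are $C/v$ and $\Lambda/v$. We use a slotted form of the exponential model of [1]. In each round, a device meets the MES with probability $p=\delta v/\Lambda$. A contact has exponential duration and bit rate $A$, and one coordinate costs $u+\log_2s$ bits. The number $K$ of coordinates that a device can send in a round therefore satisfies
$$q_j:=\Pr(K\ge j)=p\gamma^j\quad(j\ge1),\qquad \gamma=e^{-(u+\log_2s)v/(AC)}.\tag{2}$$
Contacts and their durations are independent across devices, and independent of the past and of the current gradients. Define
$$k=\frac{\gamma}{1-\gamma},\qquad \rho=pk,\qquad D=\frac{k+s}{\rho}.$$

We consider the speeds for which $p\le1/2$ and $k\ge1$. In this range $k=\Theta(1/v)$, and $\rho$ lies between $\rho_0\ln2$ and $\rho_0$, where $\rho_0=\delta AC/(\Lambda(u+\log_2s))$ does not depend on $v$.

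### C. The AFL Training Process

All models start at $w^{(0)}$. Let $e_n^{(r)}$ be everything that device $n$ has computed but not uploaded, with $e_n^{(0)}=0$. It is the sum of the cumulative gradient and the local memory of [1]. With learning rate $\eta$ and gradient noise $\xi_n^{(r)}$, round $r$ performs
$$g_n^{(r)}=\nabla F_n(w_n^{(r-1)})+\xi_n^{(r)},\qquad x_n^{(r)}=e_n^{(r-1)}+\eta g_n^{(r)},$$
$$e_n^{(r)}=x_n^{(r)}-S_n^{(r)}(x_n^{(r)}),\qquad w^{(r)}=w^{(r-1)}-\frac1N\sum_nS_n^{(r)}(x_n^{(r)}).$$
A device in contact sets $w_n^{(r)}=w^{(r)}$. Any other device sets $w_n^{(r)}=w_n^{(r-1)}-\eta g_n^{(r)}$. We call $x_n^{(r)}$ the *backlog*.

### D. Sparsification Model

The operator $S_n^{(r)}$ keeps the $\min(K,s)$ entries of largest magnitude, with ties broken by index. Without a contact, $K=0$.

## IV. Convergence Analysis

*Assumption 1:* Each $\nabla F_n$ is $L$-Lipschitz, $F(w^{(0)})-\inf F\le\Delta$, and $\|\nabla F_n-\nabla F\|\le H$ everywhere.

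*Assumption 2:* Given the past, the noises $\xi_n^{(r)}$ are independent across devices and have mean zero. Coordinate $i$ has variance at most $\sigma_i^2$, where $\sigma_1\ge\dots\ge\sigma_s$.

Write $\sigma^2=\sum_i\sigma_i^2$ and $T(m)=\sum_{i>m}\sigma_i^2$. Bounded gradients are not assumed. As in [1], convergence is measured by
$$G_R=\frac1{NR}\sum_{r=0}^{R-1}\sum_n\mathbb E\|\nabla F(w_n^{(r)})\|^2.$$

We first study the backlog. Let $X$ and $B$ be the averages of $\mathbb E\|x_n^{(r)}\|^2/\eta^2$ and $\mathbb E\|\nabla F_n(w_n^{(r-1)})\|^2$, respectively, over all $n$ and $1\le r\le R$. Let $P_i(x)$ be the probability that coordinate $i$ is uploaded when the backlog is $x$. Call positive weights $y_1,\dots,y_s$ *admissible* if
$$\sum_iy_iP_i(x)x_i^2\ge\|x\|^2\quad\text{for all }x.$$

**Lemma 1.** *For any selection rule and any admissible weights,*
$$X\le\sum_iy_i\sigma_i^2+2\|y\|_\infty\sqrt{XB}.$$

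*Proof:* See Appendix A. $\square$

For an interval $I$ of indices, write $q(I)=\sum_{j\in I}q_j$ and $\sigma^2(I)=\sum_{i\in I}\sigma_i^2$.

**Theorem 1.** *Let $K$ have any distribution with $q_s>0$.*

*(a) For every partition of $\{1,\dots,s\}$ into intervals $I$, the weights $y_i=|I|/q(I)$ for $i\in I$ are admissible for top-$k$.*

*(b) Consider pure-noise gradients, meaning square-integrable martingale differences with $\mathbb E(\xi_i^{(r)})^2\le\sigma_i^2$ for $r\ge2$. The supremum of $\limsup_{R\to\infty}X$ over all such gradients equals*
$$M=\min_{\text{partitions}}\ \sum_I\frac{|I|\,\sigma^2(I)}{q(I)}.\tag{3}$$

**Corollary 1.** *Under (2), there are admissible weights with $\sum_iy_i\sigma_i^2\le3\Psi$ and $\|y\|_\infty\le3D$. If $\sigma_i^2=i^{-\beta}$ with fixed $\beta>1$, then $M=\Theta((k+sk^{1-\beta})/\rho)$.*

*Proof:* See Appendix B for both statements. $\square$

**Remark 1.** A contact that carries $k$ coordinates can clear roughly the $k$ noisiest ones and still reach others. The remaining noise $T(k)$ then sets the level that a coordinate must reach before it is sent, about $\eta\sqrt{T(k)/\rho}$. All $s$ coordinates can build up to this level, however quiet they are. Shorter contacts raise the level, even at fixed throughput.

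Define the *training time* $R^*$ as the least $R$ for which some constant $\eta>0$ gives $G_R\le\varepsilon^2$ on every instance satisfying Assumptions 1 and 2 with $H=0$. Let $J=L\Delta/\varepsilon^2\ge1$.

**Theorem 2.** *If $\eta\le1/(35LD)$, then*
$$G_R\le\frac{8\Delta}{\eta R}+\frac{4\eta L\sigma^2}{N}+\eta^2L^2\left(112\Psi+1216D^2H^2\right).\tag{4}$$
*Consequently,*
$$R^*=O\left(L\Delta\left[\frac{\sigma^2}{N\varepsilon^4}+\frac{\sqrt\Psi}{\varepsilon^3}+\frac D{\varepsilon^2}\right]\right).\tag{5}$$

*Proof:* See Appendix C. $\square$

A large backlog does not by itself imply slow training. Moreover, the extremal noise in Theorem 1 reacts to earlier uploads. The next theorem bounds the training time directly, using identical losses and independent Gaussian noise. Let $\ell=\ln(NsJD\sigma/\varepsilon)$.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that the following holds. Suppose that $\sigma\ge\varepsilon$ and*
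$$J\ge128,\qquad s\ge C_0J^4\ell^2,\qquad \sigma/\sqrt p\ge C_0J^2\ell D\varepsilon.\tag{6}$$
*Let $\Gamma$ be the maximum of $m\sigma_m^2$ over integers $C_0k\ell\le m\le s/2$, or zero if there are none. Then*
$$R^*\ge c_0\frac{L\Delta}{\varepsilon^3}\sqrt{\frac{k\sigma^2+s\Gamma}{\rho}},\qquad\text{and}\qquad\Gamma\ge\frac{T(4C_0k\ell)}{2\ln s}.\tag{7}$$

*Proof:* See Appendix D. $\square$

**Remark 2.** If (6) holds and $N\ge\sigma\sqrt p/\varepsilon$, the middle term dominates (5). Then (5) and (7) match for every noise profile, up to a logarithmic factor in front of $T$ and another in its argument. For example, these conditions hold at all speeds with $k\le s$ when $J\ge128$ and $\rho_0$ are fixed, $N=\sigma/\varepsilon=s^2$, and $s$ is large. With few devices, the speed-independent first term of (5) may dominate instead.

**Corollary 2.** *Assume the conditions of Remark 2, $k\le s$, and $\sigma_i^2\propto i^{-\beta}$ with $\beta$ fixed. Up to powers of $\ell$,*
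$$R^*\asymp\frac{L\Delta\,\sigma}{\varepsilon^3\sqrt\rho}\times\begin{cases}\sqrt{k+sk^{1-\beta}},&\beta>1,\\ \sqrt s,&0\le\beta<1.\end{cases}$$

*Proof:* The upper bounds follow from (5). For the lower bounds, take $m=\lceil C_0k\ell\rceil$ if $\beta>1$ and $m=\lfloor s/2\rfloor$ if $\beta<1$. If no $m$ is allowed, then $k=\Omega(s/\ell)$ and the term $k\sigma^2$ suffices. $\square$

**Remark 3.** For $\beta>1$, the training time is smallest at $k\approx s^{1/\beta}$. Up to logarithms, and provided it lies in the range considered, the best speed is
$$v^*\approx\frac{AC}{(u+\log_2s)\,s^{1/\beta}}.$$
Training time scales as $v^{-1/2}$ below this speed and as $v^{(\beta-1)/2}$ above it. The polynomial penalty thus appears for concentrated profiles, which are the ones that top-$k$ compresses well in a single upload.

## V. Sparsification Without a Speed Penalty

### A. Training Time

The following result adapts the observation of [5] on linear compressors to independent selections and asynchronous contacts.

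**Proposition 1.** *Suppose each device uploads a uniformly random set of $\min(K,s)$ coordinates. Then (4) holds with $\sigma^2/p+D\sigma^2/N$ in place of $\Psi$, and (5) holds with $k\sigma^2/\rho$ in place of $\Psi$.*

*Proof:* See Appendix E. $\square$

Up to constants, this bound never increases with speed. The penalty in Theorem 3 is therefore caused by greedy selection. In the setting of Corollary 2 with $k=O(1)$, top-$k$ is slower than uniform selection by a factor of at least $\sqrt s$, up to logarithms.

### B. Backlog

The control algorithm of [1] minimizes a weighted backlog, so it is also natural to ask how small the backlog can be. Assume $\sigma_s>0$ and put
$$t_i=\frac{\sigma_i}{\sum_j\sigma_j},\qquad \Psi_0=\frac{k\sigma^2+(\sum_i\sigma_i)^2}{\rho}.$$

**Proposition 2.** *Let the gradients be pure noise satisfying Assumption 2.*

*(a) Suppose contacts can carry any $K\le s$, and $\rho$ is only a budget on $\mathbb EK$. Top-$k$ with the random degree $q_j=(1/p+1/(\rho t_j))^{-1}$ meets the budget and has $X\le\Psi_0$.*

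*(b) Under (2), draw $K$ indices independently with probabilities $x_i^2/\|x\|^2$ and upload those coordinates. Then $X\le2\Psi_0$.*

*(c) For independent Gaussian noise with variances $\sigma_i^2$, every causal rule that uploads only at contacts, and at most $\rho$ coordinates per round on average, has $\liminf_{R\to\infty}X\ge\Psi_0/7$.*

*Proof:* See Appendix F. $\square$

Rule (b) needs neither the noise profile nor advance knowledge of the contact duration. For $\sigma_i^2=i^{-2}$, its backlog is $O((k+\ln^2s)/\rho)$. By Corollary 1, the worst-case backlog of top-$k$ is $\Omega(\sqrt s/\rho)$ at every speed.

## VI. Conclusions

At constant throughput, speed harms top-$k$ AFL by starving quiet coordinates, and the noise tail $T(k)$ measures the harm. We determined the worst-case noise backlog exactly, and the training time up to logarithms in the regime of Remark 2. The training-time bounds are worst-case statements for constant learning rates. We have not tested how much of the slowdown measured in [1] is due to this mechanism.

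## Appendix A: Proof of Lemma 1

Rescale so that $\eta=1$. Fix a device and a round, and write $x=e+b+\xi$, where $e$ is the previous memory and $b$ is the true gradient. Let $\|x\|_y^2=\sum_iy_ix_i^2$. Since $\xi$ has conditional mean zero,
$$\mathbb E\|x\|_y^2\le\mathbb E\|e\|_y^2+2\mathbb E\langle x,b\rangle_y+\sum_iy_i\sigma_i^2.$$
By admissibility, the new memory $e'$ satisfies $\mathbb E\|e'\|_y^2\le\mathbb E\|x\|_y^2-\mathbb E\|x\|^2$. Sum over rounds and devices and apply Cauchy–Schwarz. The argument allows any predictable $b$ and uses only unconditional noise variances. $\square$

## Appendix B: Proofs of Theorem 1 and Corollary 1

*Admissibility.* Let $x_{(1)}^2\ge\dots\ge x_{(s)}^2$ be the sorted squares. The coordinate of rank $j$ is uploaded with probability $q_j$. The weights $y_j$ are nondecreasing, and $q_jx_{(j)}^2$ is nonincreasing. The rearrangement inequality, followed by Chebyshev's sum inequality on each interval, gives
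$$\sum_iy_iP_i(x)x_i^2\ge\sum_I\frac{|I|}{q(I)}\sum_{j\in I}q_jx_{(j)}^2\ge\|x\|^2.$$
Lemma 1 with $B=0$ then gives $\limsup X\le M$, since the first round contributes only $O(1/R)$.

*Sharpness.* Take the least concave majorant of the points $(\sum_{i\le j}q_i,\sum_{i\le j}\sigma_i^2)$, $0\le j\le s$. Its vertices define a partition with strictly decreasing slopes $\nu_I=\sigma^2(I)/q(I)$. Within each $I$, the partial sums of $\sigma_i^2$ are at most those of $\nu_Iq_i$, and the totals agree. Both sequences are nonincreasing, so the second majorizes the first.

A majorized vector is a convex combination of permutations of the majorizing vector [15, Ch. 2]. Hence there is a random permutation $\pi$, preserving each interval, with $\nu_I\mathbb Eq_{\pi(i)}=\sigma_i^2$ for $i\in I$.

Choose $h_j^2\le\nu_I$ for $j\in I$, arbitrarily close to $\nu_I$, with the nonzero $h_j$ strictly decreasing. Draw $\pi$ once. Give coordinate $i$ the noise $\pm h_{\pi(i)}$, with a fresh fair sign, in round 1 and in each round following an upload of $i$. Give it zero noise otherwise.

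Then $|x_i|=\eta h_{\pi(i)}$ in every round, so a nonzero coordinate $i$ always has rank $\pi(i)$. For $r\ge2$, its noise variance is $\mathbb E[q_{\pi(i)}h_{\pi(i)}^2]\le\sigma_i^2$. Finally, $X=\sum_jh_j^2$ is arbitrarily close to $\sum_I|I|\nu_I\ge M$. This proves (3), and shows that $M=\sum_I|I|\nu_I$.

*Corollary 1.* For $I=\{l+1,\dots,l+t\}$, we have $q(I)=\rho\gamma^l(1-\gamma^t)$. Bernoulli's inequality gives $\gamma^t\le k/(k+t)$, so
$$|I|/q(I)\le\gamma^{-l}(k+t)/\rho.\tag{8}$$
Split the indices after $\min(\lfloor k\rfloor,s)$. The weight on the first interval is at most $2k/\rho$. The weight on the second is at most $3D$, because $\gamma^{-k}<3$. This proves the first claim and the upper bound for power laws.

For the lower bound, $q(I)\le p|I|$ gives $M\ge k\sigma^2/\rho$. Let $I=\{l+1,\dots,s\}$ be the last interval of the majorant, and put $t=\min(s-l,\lceil k\rceil)$. Then $q(I)\le p\gamma^lt$ and $\sigma^2(I)\ge t(l+2k)^{-\beta}$. Since $\gamma^{-k}\ge2$,
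$$M\ge s\nu_I\ge\frac{sk}{\rho}\,2^{l/k}(l+2k)^{-\beta}=\Omega(sk^{1-\beta}/\rho).\qquad\square$$

## Appendix C: Proof of Theorem 2

Let bars denote averages over devices. The virtual model $\tilde w^{(r)}=w^{(r)}-\bar e^{(r)}$ satisfies $\tilde w^{(r)}=\tilde w^{(r-1)}-\eta\bar g^{(r)}$. Put
$$d_r=\frac1N\sum_n\mathbb E\|w_n^{(r)}-\tilde w^{(r)}\|^2,\qquad d=\frac1R\sum_{r=0}^{R-1}d_r.$$
Let $X_r$ and $B_r$ be the round-$r$ terms of the averages $X$ and $B$.

After a contact, $w_n-\tilde w=\bar e$. Its squared norm is at most $\frac1N\sum_m\|x_m\|^2$, which is independent of the current contacts. Without a contact, $w_n-\tilde w$ changes by $-\eta(g_n-\bar g)$. Separating the noise and using Young's inequality with parameter $p/2$ gives
$$d_r\le(1-p/2)d_{r-1}+\eta^2\left(pX_r+2B_r/p+\sigma^2\right).\tag{9}$$
Lemma 1 and Corollary 1 give $X\le6\Psi+36D^2B$. Summing (9), and using $\sigma^2/p\le\Psi$ and $1/p\le D$, we obtain
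$$d\le\eta^2\left(2X+4B/p^2+2\sigma^2/p\right)\le\eta^2(14\Psi+76D^2B).\tag{10}$$

For $\eta L\le1$, smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ yield
$$\mathbb EF(\tilde w^{(r+1)})\le\mathbb EF(\tilde w^{(r)})-\frac\eta2\mathbb E\|\nabla F(\tilde w^{(r)})\|^2+\frac{\eta L^2}2d_r+\frac{\eta^2L\sigma^2}{2N}.$$
Sum over $r$ and use $\|\nabla F(w_n)\|^2\le2\|\nabla F(\tilde w)\|^2+2L^2\|w_n-\tilde w\|^2$ to get
$$G_R\le\frac{4\Delta}{\eta R}+\frac{2\eta L\sigma^2}N+4L^2d.$$
Now insert (10) and $B\le2G_R+2H^2$. The coefficient of $G_R$ on the right is $608\eta^2L^2D^2\le1/2$, which proves (4). Taking $\eta L$ to be a small constant times $\min(1/D,\,N\varepsilon^2/\sigma^2,\,\varepsilon/\sqrt\Psi)$ gives (5). $\square$

## Appendix D: Proof of Theorem 3

For the bound on $\Gamma$, put $m_0=\lceil C_0k\ell\rceil$. Since $\sigma_i\le\sigma_{\lfloor i/2\rfloor}$,
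$$T(2m_0)\le2\sum_{m_0\le m\le s/2}\Gamma/m\le2\Gamma\ln s.$$

Now suppose $(\eta,R)$ gives $G_R\le\varepsilon^2$ on every instance. We use three instances, each with $F_n=F$ and $w^{(0)}=0$.

### 1) Small learning rates

Take no noise, and let $F$ depend only on $w_1$. Its derivative is $-2\varepsilon$ up to $w_1=\Delta/(4\varepsilon)$, then rises with slope $L$ to zero and stays there. The initial gap is $\Delta/2+2\varepsilon^2/L\le\Delta$.

After $r$ rounds, every model has $w_1\le2\varepsilon\eta r$. The gradient norm is therefore $2\varepsilon$ for all $r\le\Delta/(8\eta\varepsilon^2)$. At most a quarter of the rounds can have this norm, so
$$R\ge2,\qquad R\ge\frac{J}{2\eta L}.\tag{11}$$

### 2) Staleness

Put $t=\min(R-1,\lfloor1/p\rfloor)$ and $\mu=\min(L,1/(2\eta t))$. Take $F=\mu\|w\|^2/2$, with independent Gaussian noise of variances $\sigma_i^2$. Counting only rounds without a contact, $V_r=\mathbb E\|w_n^{(r)}\|^2$ satisfies
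$$V_r\ge(1-p)\left[(1-\eta\mu)^2V_{r-1}+\eta^2\sigma^2\right].$$
Both $(1-p)^t$ and $(1-\eta\mu)^{2t}$ are at least $1/4$. Thus $V_r\ge\eta^2\sigma^2\min(r,t)/16$, and
$$G_R\ge\min\left(\frac{\eta^2L^2\sigma^2t}{32},\ \frac{\sigma^2}{128t}\right).$$
Condition (6) and $D\ge1/p$ imply $p\sigma^2>128\varepsilon^2$. The second entry therefore exceeds $\varepsilon^2$, which forces $\eta^2L^2\sigma^2t\le32\varepsilon^2$.

With (11), this gives $R^2>J^2t/p\ge J^2t^2$, which rules out $t=R-1$. Hence $t\ge1/(2p)$, and
$$\eta L\le\frac{8\varepsilon\sqrt p}{\sigma},\qquad R\ge\frac{J\sigma}{16\varepsilon\sqrt p}.\tag{12}$$
This proves (7) if $s\Gamma\le k\sigma^2$.

### 3) Starvation

Assume $s\Gamma>k\sigma^2$. Let $m$ attain $\Gamma$, and put $U=\sqrt{s\Gamma/\rho}/\varepsilon$. By (6), $U\ge C_0J^2\ell D$. It suffices to derive a contradiction from
$$R\le\frac{JU}{2048\cdot500^2}.\tag{13}$$
Put $\chi=\eta LU$. From (11)–(13) and $\Gamma\le\sigma^2$, we have $1\le\chi\le8\sqrt{s/k}$.

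The instance has $m$ noisy coordinates that occupy the link, and many quiet coordinates that carry the gradient. One further coordinate acts as a clock. It reverses the gradient before the quiet coordinates accumulate enough to be sent.

**Construction.** Coordinates $1,\dots,m$ receive independent $\mathcal N(0,\sigma_m^2)$ noise, and the others receive none. The clock is $\tau=w_{m+1}$. The quiet set is $Q=\{m+2,\dots,s\}$, with $|Q|\ge s/4$. Put $z=|Q|^{-1/2}\sum_{i\in Q}w_i$ and
$$\omega=\frac{500}U,\qquad a=\sqrt{\frac{\Delta}{8\eta R}},\qquad\alpha_1=\frac{16\varepsilon}L,\qquad\alpha_2=\frac{\eta a}\omega.$$
By (11), $a\le\varepsilon/2$. By (13), $\alpha_2^2\ge\chi\alpha_1^2$. Define
$$F(w)=\varphi(\tau)+4\varepsilon\alpha_1\sin(z/\alpha_1)\cos(\tau/\alpha_2),$$
where $\varphi'=-a$ up to $\tau=2\eta aR$, after which $\varphi'$ rises with slope $L/2$ to zero and stays there.

Each summand is $L/2$-smooth. The initial gap is at most $\Delta/4+a^2/L+64\varepsilon^2/L\le\Delta$. Hence Assumptions 1 and 2 hold.

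**A good event.** Put
$$\theta=\lceil3\ell/p\rceil,\quad t_0=\lfloor m/(16\rho)\rfloor,\quad t_1=\lceil4m/\rho\rceil,\quad W=\sigma_m\sqrt{10t_1\ell}.$$
Then $m/(32\rho)\le t_0\le D$ and $t_1\le5m/\rho\le3D$. Also, $\chi\theta\le32\ell\sqrt{sk}/\rho\le16\ell D$.

With probability at least $1/2$, the following hold for all devices within the first $R$ rounds.

- **(E1)** Any $\theta$ consecutive rounds contain a contact.
- **(E2)** The sum of $K$ over at most $t_0$ consecutive rounds is at most $m/4$. Its sum over $t_1$ consecutive rounds exceeds $m$.
- **(E3)** For each $r$, with $t=\min(r,t_0)$, at least $m/2$ noisy coordinates satisfy
$$\Big|e_i^{(r-t)}+\eta\sum_{j=r-t+1}^r\xi_i^{(j)}\Big|\ge\eta\sigma_m\sqrt t/2.$$
- **(E4)** In each coordinate, the noise summed over at most $t_1$ consecutive rounds has magnitude at most $W$.

To verify this, fix a device and a window. Event (E1) fails with probability at most $e^{-3\ell}$. For (E2), direct computation gives $\mathbb E(1+\frac1{2k})^K=1+p$ and $\mathbb E\gamma^K\le1-p/3$. Markov's inequality then gives failure probabilities at most $e^{-m/(48k)}$ and $e^{-m/(3k)}$.

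In (E3), given the first $r-t$ rounds, the coordinates succeed independently with probability above $0.6$. Hoeffding's inequality bounds the failure probability by $e^{-m/50}$. In (E4), each coordinate fails with probability at most $2e^{-5\ell}$. Since $NsR\le e^\ell$ and $m\ge C_0k\ell$, a union bound proves the claim.

**No quiet coordinate is uploaded.** Work on the good event. Suppose inductively that no quiet coordinate has been uploaded through round $r<R$, and consider any device and any $j\le r$.

*Step 1: the clock has nearly constant slope.* The global value of $z$ is zero, so (E1) gives $|z_n^{(j)}|\le4\varepsilon\eta\theta$. The oscillating term therefore changes the clock derivative by at most $f=16\varepsilon^2\eta\theta/\alpha_2$. Moreover,
$$\frac fa=\frac{16\varepsilon^2\eta^2\theta}{\omega\alpha_2^2}\le\frac{\chi\theta}{8000U}\le\frac{\ell D}{500U}<1.$$
By induction on $j$, all clock steps lie in $[0,2\eta a]$ and all clock values are at most $2\eta aj$. The clocks thus remain in the linear part of $\varphi$, and each step is within $\eta f$ of $\eta a$.

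*Step 2: the clock memory is at most $\eta(W+2at_1)$ in magnitude.* This is immediate if $j\le t_1$, or if the clock was uploaded in the last $t_1$ rounds. Otherwise, all uploads in those rounds were noisy coordinates, and by (E2) one of them was uploaded twice. By (E4), its second value had magnitude at most $\eta W$. The clock was not selected in that round, so its backlog was no larger. It has since grown by at most $2\eta at_1$.

*Step 3: the gradient oscillates.* The global model equals $\tilde w+\bar e$, and a local model is a past global model followed by local steps. Steps 1 and 2 therefore give
$$|\tau_n^{(j)}-\eta aj|\le\eta(fR+W+2at_1).$$
Let $c_j=\cos(z_n^{(j)}/\alpha_1)\cos(\tau_n^{(j)}/\alpha_2)$. Then
$$|c_j-\cos\omega j|\le\omega R\frac fa+2\omega t_1+\frac{\eta W}{\alpha_2}+\frac{|z_n^{(j)}|}{\alpha_1}.$$
Since $W^2\le50\ell\varepsilon^2U^2/s$, we have $(\eta W/\alpha_2)^2\le\ell\chi/(5s)\le2\ell/\sqrt s$. For large $C_0$, condition (6) now gives
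$$|c_j-\cos\omega j|\le\frac{J\ell D}U+\frac{3000D}U+\sqrt{\frac{2\ell}{\sqrt s}}+\frac{4\ell D}U\le\frac1{500J}.\tag{14}$$

*Step 4: the quiet coordinates lose the next selection.* Each quiet coordinate has gradient $4\varepsilon c_j/\sqrt{|Q|}$. Partial sums of $\cos\omega j$ have magnitude at most $\pi/\omega$. By (14) and $R\le JU$, each $i\in Q$ satisfies
$$|x_i^{(r+1)}|\le\frac{8\varepsilon\eta}{\sqrt s}\min\left(r+1,\frac U{100}\right).\tag{15}$$
Put $t=\min(r+1,t_0)$. The level in (E3) satisfies
$$\frac{\eta\sigma_m\sqrt t}{2}\ge\frac t{t_0}\cdot\frac{\eta\varepsilon U}{2\sqrt{32s}}.$$
This strictly exceeds the right side of (15). When $t=t_0$, this follows from $8/100<1/(2\sqrt{32})$. When $t=r+1$, it follows from $U>91t_0$.

By (E2), the capacity of the last $t$ rounds, including round $r+1$, is at most $m/4$. By (E3), more than $K$ noisy coordinates therefore exceed every quiet coordinate in round $r+1$. This completes the induction.

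**Conclusion.** We have
$$\sum_{j<R}\cos2\omega j=\frac12+\frac{\sin((2R-1)\omega)}{2\sin\omega}\ge-\frac R2.$$
Indeed, the sum is nonnegative if $(2R-1)\omega\le\pi$, and otherwise $1/(2\sin\omega)\le\pi/(4\omega)\le R/2$. So $\cos^2\omega j$ averages to at least $1/4$.

Since $\|\nabla F(w_n^{(j)})\|^2\ge16\varepsilon^2c_j^2$, inequality (14) gives
$$G_R\ge\frac12\cdot16\varepsilon^2\left(\frac14-\frac1{250}\right)>\varepsilon^2.$$
This contradiction refutes (13) and proves (7). $\square$

## Appendix E: Proof of Proposition 1

Each coordinate is uploaded with probability $q(\{1,\dots,s\})/s$, which is at least $1/D$ by (8). Hence $y_i=D$ is admissible.

Given the selected sets, the recursion is linear. Split $x=x^b+x^\xi$ into the parts driven by the true gradients and by the noise. Lemma 1 gives $X^b\le4D^2B$ and $X^\xi\le D\sigma^2$.

For distinct devices $m,m'$, induction over rounds gives $\mathbb E[x_{m,i}^\xi x_{m',i}^\xi]=0$. New noise adds nothing to this cross moment, and the selections are independent of the backlogs. If $\zeta_n$ indicates a contact of device $n$, it follows that
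$$\mathbb E[\zeta_n\|\bar e^{(r)}\|^2]\le p\eta^2\left(2X_r^b+2X_r^\xi/N\right).$$
Thus (10) holds with $8D^2B+2D\sigma^2/N$ in place of $X$, and the rest of Appendix C applies. Since $\eta LD\le1/35$, the term $112\eta^2L^2D\sigma^2/N$ is at most $4\eta L\sigma^2/N$. This gives the stated training time. $\square$

## Appendix F: Proof of Proposition 2

(a) The $q_j$ are nonincreasing and satisfy $q_j\le\min(p,\rho t_j)$, so they define a feasible degree. The partition into singletons gives $X\le\sum_j\sigma_j^2/q_j=\Psi_0$.

(b) Let $\pi_i=x_i^2/\|x\|^2$, and restrict all sums to $\pi_i>0$. Summing the geometric series gives
$$P_i=1-\mathbb E(1-\pi_i)^K=\left(\frac1p+\frac1{\rho\pi_i}\right)^{-1}.$$
With $y_i=2(1/p+1/(\rho t_i))$, we have $\pi_i/(y_iP_i)\le(\pi_i+t_i)/2$. Cauchy–Schwarz then gives
$$1\le\Big(\sum_i\pi_iy_iP_i\Big)\Big(\sum_i\frac{\pi_i}{y_iP_i}\Big)\le\sum_i\pi_iy_iP_i.$$
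So $y$ is admissible, and Lemma 1 gives $X\le2\Psi_0$.

(c) Set $\eta=1$. The noise since the last contact is orthogonal to the memory left at that contact. Hence $\liminf X\ge\sigma^2/p$.

The other term is a discrete-time form of the bound in [14]. Let $X_i$ be the mean squared backlog of coordinate $i$, and let $f_i$ be its upload frequency. Put $V(x)=1-(1-x^2/h^2)_+^2\in[0,1]$. The function $V(x)-2x^2/h^2+x^4/h^4=(x^2/h^2-1)_+^2$ is convex, so Jensen's inequality gives
$$\mathbb EV(e+\xi_i)-V(e)\ge\frac{2\sigma_i^2}{h^2}-\frac{6\sigma_i^2\,\mathbb E(e+\xi_i)^2}{h^4}.$$
An upload lowers $V$ by at most 1. Summing over rounds and taking $h^2=6X_i$ gives $f_i+1/R\ge\sigma_i^2/(6X_i)$.

Since $\sum_if_i\le\rho$, Cauchy–Schwarz gives $\liminf X\ge(\sum_i\sigma_i)^2/(6\rho)$. The larger of the two lower bounds is at least $\Psi_0/7$. $\square$
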